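\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\T}{^{\top}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\res}{\mathrm{res}}

\title{Global Convergence of Sketched Eigensolvers\\ for Symmetric Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
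Sketched subspace iteration (sSI) and sketched TraceMIN (sTraceMIN) compute the $p$ smallest eigenpairs of an $m\times m$ positive definite matrix from an $n$-dimensional search subspace, with one sketching matrix for the whole run. Liu and Liu proved local convergence, with an error bound that decays like $(\lambda_n/\lambda_{n+1})^k$. We prove that both methods converge globally at the classical rate $(\lambda_p/\lambda_{n+1})^k$, even when $\lambda_n=\lambda_{n+1}$. For oblivious sketches, the bound involves neither the norm of the sketch nor the largest eigenvalue. We show that $\bigO(\eps^{-2}(n+\log(m/\eta)))$ rows suffice, with probability $1-\eta$, to embed the search subspaces and residuals of all iterations with distortion $\eps$, and that this order is optimal. The classical rate sets in after a transient during which spurious Ritz values may be selected. We determine the exact exponential rate that governs this transient in the worst case.
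\end{abstract}

\section{Introduction}

This paper concerns the partial eigenvalue problem
\begin{equation*}
Av_i=\lambda_iv_i,\qquad i=1,\dots,p,
\end{equation*}
for a symmetric positive definite (SPD) matrix $A\in\R^{m\times m}$ with eigenvalues $0<\lambda_1\le\dots\le\lambda_m$. Subspace iteration (SI) applies $A^{-1}$ repeatedly to a search subspace of dimension $n\ge p$ and extracts approximations by the Rayleigh--Ritz (RR) procedure. From almost every initial guess, its error after $k$ steps is $\bigO((\lambda_p/\lambda_{n+1})^k)$~\cite{Rut,Ste69}. This rate is the reason for taking $n$ larger than $p$. TraceMIN~\cite{SW} generates the same subspaces when its correction equations are solved exactly.

Randomized sketching lowers the cost of such methods by computing inner products after multiplication by a short matrix $S$. This leads to the sketched RR (sRR) procedure~\cite{BG,NT}. Liu and Liu~\cite{LL} combined a real Schur form of sRR with SI and TraceMIN, and called the resulting methods sSI and sTraceMIN.

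Their convergence theory~\cite[Theorems 4, 7 and 9]{LL} is local. Let $\delta=\lambda_{p+1}-\lambda_p>0$ and $\omega=\lambda_m-\lambda_1$, assume $\lambda_n<\lambda_{n+1}$, and let $S$ embed $\Span\{v_1,\dots,v_n\}$ with distortion $\eps$. Write $\gamma_k$ for the distance from the $k$th search subspace to this span. The theory requires $\gamma_0<\sqrt{1-\eps}/\norm{S}$, and it bounds the error by a multiple of $\norm{S}\omega\gamma_k/\delta$ once
\begin{equation*}
\gamma_k<\frac{\sqrt{1-\eps}\,\delta}{\norm{S}(\delta+2\omega)}.
\end{equation*}
A sparse sign matrix with $s$ rows has $\norm{S}\ge\sqrt{m/s}$, so random initial guesses are not covered. Moreover, $\gamma_k$ generically decays like $(\lambda_n/\lambda_{n+1})^k$, which can be arbitrarily slower than the classical rate.

Two obstacles separate this from a global result. One matrix $S$ has to work for infinitely many subspaces. Also, the sRR matrix is nonsymmetric, so interlacing fails, and an unconverged direction can produce a spurious Ritz value among the wanted ones. The analyses of sketched Jacobi--Davidson methods by Grigori, Park and Simunec~\cite{GPS} and by Fasi, G\"uttel, Liu and Liu~\cite{FGLL} handle both points by hypothesis. They assume an embedding at every iteration and a uniform separation of the unwanted sketched Ritz values. Under these hypotheses, \cite[Lemma 3]{FGLL} shows that sRR is optimal up to a factor involving $\omega$ and the assumed separation. For a single subspace, the effect of a Gaussian sketch on Ritz values is studied in~\cite{Ritz}, and a different randomized extraction is analyzed in~\cite{Shao}.

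We remove both obstacles for sSI and sTraceMIN, without changing the algorithms. Our main result is Theorem~\ref{thm:main}. If $S$ is merely injective on $\Span\{v_1,\dots,v_n\}$, both methods converge at the classical rate from almost every initial guess. For an oblivious sketch with $\bigO(n+\log m)$ rows, the error after an explicit transient is, with high probability, at most a constant times
\begin{equation*}
\frac{\lambda_{n+1}-\lambda_p+2\lambda_p/k}{\lambda_{p+1}-\lambda_p}\;\tau\Bigl(\frac{\lambda_p}{\lambda_{n+1}}\Bigr)^k .
\end{equation*}
Here $\tau$ is the tangent of the initial angle, and it may be arbitrarily large. We also prove that the sketched stopping test is reliable and is eventually met, even if $\lambda_p=\lambda_{p+1}$. Lower bounds show that the rate, the gap factor, the exponent of the transient and the order of the embedding dimension cannot be improved.

Sections~\ref{sec:prelim} and~\ref{sec:alg} fix the notation and recall the algorithms. The convergence results are proved in Section~\ref{sec:conv} and the lower bounds in Section~\ref{sec:sharp}. Section~\ref{sec:concl} concludes.

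\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The symbol $\norm{\cdot}$ stands for the Euclidean or spectral norm, $\norm{\cdot}_{\mathsf F}$ for the Frobenius norm, and $\dagger$ for the pseudoinverse. We put $t_+=\max\{t,0\}$ and apply scalar functions to symmetric matrices through their eigenvalues. For subspaces with orthogonal projectors $P$ and $P'$, we set $\dist(\cU,\cU')=\norm{P-P'}\le1$. When the dimensions agree, this equals $\norm{(I-P)P'}$. The integers $1\le p\le n<m$ are called $n_{\rm ev}$ and $n_{\rm ex}$ in~\cite{LL}.

\subsection{Randomized Sketching}

Let $0<\eps<1$. We call $S\in\R^{s\times m}$ an \emph{$\eps$-embedding} for $\cU$ if $\bigl|\norm{Su}^2-\norm{u}^2\bigr|\le\eps\norm{u}^2$ for all $u\in\cU$. A random matrix is an \emph{$(\eps,\eta,d)$-oblivious embedding} if, for each fixed subspace of dimension at most $d$, it is an $\eps$-embedding with probability at least $1-\eta$.

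If $\Omega\in\R^{s\times d}$ has independent standard normal entries and $t>0$, each of the events
\begin{equation}\label{eq:gauss}
\sigma_{\max}(\Omega)>\sqrt s+\sqrt d+t,\qquad
\sigma_{\min}(\Omega)<\sqrt s-\sqrt d-t
\end{equation}
has probability at most $e^{-t^2/2}$~\cite[Theorem II.13]{DS}. Hence a scaled Gaussian matrix with $\bigO(\eps^{-2}(d+\log(1/\eta)))$ rows is an $(\eps,\eta,d)$-oblivious embedding. So is a SparseStack matrix with the same order of rows and $\bigO(\eps^{-1}\log(d/\eta))$ nonzeros per column~\cite[Theorem 1.1]{Hei}.

Let $Q$ and $Q'$ be orthonormal bases of subspaces $\cU$ and $\cU'$ of equal dimension. As in~\cite[Lemma 1]{LL}, Weyl's inequality for $SQQ\T$ and $SQ'(Q')\T$ gives
\begin{equation}\label{eq:weyl}
|\sigma_j(SQ)-\sigma_j(SQ')|\le\norm{S}\dist(\cU,\cU').
\end{equation}

\section{The Sketched Eigensolvers}\label{sec:alg}

Both methods of~\cite{LL} start from a matrix $X_0\in\R^{m\times n}$ of rank $n$ and use a fixed $S\in\R^{s\times m}$ with $s\ge n$. At iteration $k$, the search basis is first \emph{whitened}, that is, replaced by a basis $X_S$ of the same subspace for which $SX_S$ has orthonormal columns. This is possible exactly when $S$ is injective on that subspace.

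Next, sRR computes a real Schur decomposition
\begin{equation*}
(SX_S)\T SAX_S=ZTZ\T,
\end{equation*}
with the eigenvalues in order of nondecreasing real part. Let $X_{\rm u}$ consist of the first $p$ columns of $X_SZ$, or the first $p+1$ if a $2\times2$ block would otherwise be split. Let $T_{\rm u}$ be the corresponding leading block of $T$. The \emph{selected subspace} is $\cZ_k=\Span\{X_{\rm u}\}$, and the stopping test monitors
\begin{equation}\label{eq:res}
\res_{S,k}=\frac{\norm{S(AX_{\rm u}-X_{\rm u}T_{\rm u})}_{\mathsf F}}{\norm{SX_{\rm u}}_{\mathsf F}\,(\norm{A}+\norm{T_{\rm u}})}.
\end{equation}
We write $\res_k$ for the same expression with the two factors $S$ deleted.

The next basis of sSI is $A^{-1}X_SZ$. For sTraceMIN, rename $X_SZ$ as $X_S$. The next basis is then $X_S-\Delta$, where
\begin{equation}\label{eq:corr}
\Pi_SA\Pi_S\Delta=\Pi_SAX_S,\qquad \Pi_S\Delta=\Delta,\qquad \Pi_S=I-X_S(SX_S)\T S .
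\end{equation}

\section{Convergence Analysis}\label{sec:conv}

We prove global convergence in four steps.
\begin{enumerate}
\item Section~\ref{sub:embed} shows that one oblivious sketch embeds the search subspaces and residuals of all iterations (Theorem~\ref{thm:embed}).
\item Section~\ref{sub:equiv} shows that the sketched methods generate the search subspaces of SI, however distant the initial guess (Theorem~\ref{thm:equiv}).
\item Section~\ref{sub:close} excludes spurious Ritz values and bounds the error of the selected subspace (Lemma~\ref{lem:sep} and Theorem~\ref{thm:gap}).
\item Section~\ref{sub:main} combines these results (Theorem~\ref{thm:main}) and treats the stopping test (Corollary~\ref{cor:stop}).
\end{enumerate}

As in~\cite[Section 5]{LL}, arithmetic and linear solves are exact, and there is no locking. Let $v_1,\dots,v_m$ be orthonormal eigenvectors of $A$. Put $V_1=[v_1,\dots,v_n]$ and $V_2=[v_{n+1},\dots,v_m]$, with diagonal eigenvalue matrices $\Lambda_1$ and $\Lambda_2$. Let $E_j$ be the orthogonal projector onto $\cV_j=\Span\{v_1,\dots,v_j\}$. We set
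\begin{equation*}
\delta=\lambda_{p+1}-\lambda_p,\qquad \rho=\frac{\lambda_p}{\lambda_{n+1}},\qquad \err_k=\dist(\cZ_k,\cV_p).
\end{equation*}
We assume $\delta>0$ except in Corollary~\ref{cor:stop}. The subspaces that the sketch has to preserve are
\begin{equation*}
\cX_k=A^{-k}\Span\{X_0\},\qquad \cW_k=\cX_k+A\cX_k=A^{-k}\cW_0 .
\end{equation*}
If $V_1\T X_0$ is singular, we put $\tau=\infty$. Otherwise let $F_0=V_2\T X_0(V_1\T X_0)^{-1}$ and $\tau=\norm{F_0}$, the tangent of the largest angle between $\cX_0$ and $\cV_n$. In this case
\begin{equation}\label{eq:graph}
\cX_k=\Span\{U_k\},\qquad U_k=V_1+V_2F_k,\qquad F_k=\Lambda_2^{-k}F_0\Lambda_1^k .
\end{equation}

When $k$ is fixed, $X$ denotes an orthonormal basis of $\cX_k$, and $\Pi=I-XX\T$. If $SX$ has full column rank, we also put
\begin{equation*}
P_S=X(SX)^\dagger S=I-\Pi_S,\qquad B=(SX)^\dagger SAX .
\end{equation*}
Thus $P_S$ is a projector onto $\cX_k$, and $XB=P_SAX$. If $X_S=XC$, the sRR matrix is $C^{-1}BC$, so we may work with $B$. Finally, the \emph{inflation factor} $\zeta_k$ is the least $\zeta\ge1$ such that
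\begin{equation}\label{eq:zeta}
\norm{\Pi_SAx}\le\zeta\norm{\Pi Ax},\qquad x\in\cX_k .
\end{equation}

\subsection{Subspace Embedding along the Iteration}\label{sub:embed}

No sketch with $s<m$ embeds $\cX+A\cX$ for every $\cX$ near $\cV_n$~\cite[Proposition 3]{LL}. However, the particular subspaces $\cW_k$ do not depend on $S$. A union bound therefore covers any prescribed number of iterations, at a cost that grows with that number. To cover all iterations, we bound the length of the sequence independently of the eigenvalues. Interpolating such iterations by a flow is classical~\cite{DNT}; see~\cite{GBR} for length bounds for other gradient flows.

\begin{lemma}[Length of an orbit]\label{lem:length}
For every subspace $\cU\subseteq\R^m$ of dimension $d$,
\begin{equation*}
\sum_{k\ge0}\dist(A^{-k}\cU,A^{-k-1}\cU)\le\frac\pi2\,d(m-d).
\end{equation*}
Consequently, for each $r>0$, there is a set of at most $1+\pi m^2/(8r)$ members of the sequence $(A^{-k}\cU)_{k\ge0}$ such that every member lies within distance $r$ of this set.
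\end{lemma}

\begin{proof}
For real $t\ge0$, let $Q(t)$ be an orthonormal basis of $A^{-t}\cU$, and let $P(t)=QQ\T$. Put $H=-\log A$. Differentiating $P=Y(Y\T Y)^{-1}Y\T$ with $Y=e^{tH}Q(0)$ gives $P'=(I-P)HP+PH(I-P)$. Hence $\norm{P'}=\norm{(I-P)HP}$. Since
\begin{equation*}
H=-(\log\lambda_m)I+\sum_{j=1}^{m-1}g_jE_j,\qquad g_j=\log(\lambda_{j+1}/\lambda_j)\ge0,
\end{equation*}
we have $\norm{P'}\le\sum_jg_j\norm{(I-P)E_jQ}$. Write the eigenvalues of $C_j=Q\T E_jQ$ as $\cos^2\theta_{jl}(t)$, where $0\le\theta_{j1}\le\dots\le\theta_{jd}\le\pi/2$. The Gram matrix of $(I-P)E_jQ$ is $C_j-C_j^2$, so
\begin{equation}\label{eq:speed}
\norm{P'}\le\sum_{j=1}^{m-1}\sum_{l=1}^dg_j\sin\theta_{jl}\cos\theta_{jl}.
\end{equation}

By the Courant--Fischer theorem,
\begin{equation*}
\tan\theta_{jl}(t)=\min_{\substack{\mathcal L\subseteq\cU\\ \dim\mathcal L=l}}\ \max_{0\ne u\in\mathcal L}\frac{\norm{(I-E_j)A^{-t}u}}{\norm{E_jA^{-t}u}}\in[0,\infty].
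\end{equation*}
When $t$ increases by $h$, the numerator is multiplied by at most $\lambda_{j+1}^{-h}$ and the denominator by at least $\lambda_j^{-h}$. Thus $\tan\theta_{jl}(t+h)\le e^{-g_jh}\tan\theta_{jl}(t)$. It follows that $\theta_{jl}$ is nonincreasing and that $g_j\sin\theta_{jl}\cos\theta_{jl}\le-\theta_{jl}'$ almost everywhere. Each term of~\eqref{eq:speed} therefore has integral at most $\pi/2$ over $[0,\infty)$.

The ranks of $C_j$ and $I-C_j$ are at most $j$ and $m-j$. Hence the last $(d-j)_+$ angles always equal $\pi/2$, and the first $(d-m+j)_+$ always vanish. The number of remaining terms is
\begin{equation*}
\sum_{j=1}^{m-1}\bigl(d-(d-j)_+-(d-m+j)_+\bigr)=d(m-1)-d(d-1)=d(m-d).
\end{equation*}
So $\int_0^\infty\norm{P'}\,dt\le\frac\pi2d(m-d)\le\pi m^2/8$, which proves the first claim. For the second, group the integers $k$ by the integer part of $r^{-1}\int_0^k\norm{P'}\,dt$ and take one from each group.
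\end{proof}

\begin{theorem}[Embedding of all iterates]\label{thm:embed}
Let $0<\eps,\eta<1$, and let $S$ be an $(\eps/2,\ \eta\eps/(3m^3),\ 2n)$-oblivious embedding that is independent of $X_0$. With probability at least $1-\eta$, it is an $\eps$-embedding for $\cV_n$ and for every $\cW_k$, $k\ge0$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:length} to $\cW_0$ with $r=\eps/(7\sqrt m)$. Add $\cV_n$ and the $m$ coordinate axes to the resulting set. This gives at most $2+m+7\pi m^{5/2}/(8\eps)\le3m^3/\eps$ subspaces. With probability at least $1-\eta$, the matrix $S$ is an $(\eps/2)$-embedding for all of them. In that event $\norm{S}^2\le\norm{S}_{\mathsf F}^2\le3m/2$, and so
\begin{equation*}
\norm{S}r\le\frac{\eps}{4\sqrt2}\le\min\bigl\{\sqrt{1+\eps}-\sqrt{1+\eps/2},\ \sqrt{1-\eps/2}-\sqrt{1-\eps}\bigr\}.
\end{equation*}
The claim follows from~\eqref{eq:weyl}.
\end{proof}

For $\eps\ge m^{-1/2}$, Gaussian and SparseStack matrices satisfy the hypothesis with
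\begin{equation}\label{eq:size}
s=\bigO\bigl(\eps^{-2}(n+\log(m/\eta))\bigr),
\end{equation}
the latter with $\bigO(\eps^{-1}\log(m/\eta))$ nonzeros per column. For smaller $\eps$, the identity matrix already satisfies~\eqref{eq:size}.

The sketch will enter our error bound only through $\zeta_k$, which we now estimate. Part (c) below is a form of the Kantorovich--Wielandt inequality. Bounds of the type $1+\bigO(\eps^2)$ are known for sketched least squares; see~\cite[Theorem C.2]{Epp}.

\begin{lemma}[Inflation of the residual]\label{lem:zeta}
Let $S$ be injective on $\cX_k$.
\begin{enumerate}
\item[(a)] We have $\zeta_k\le1+\norm{P_S}$.
\item[(b)] If $\norm{Sx}\ge\alpha\norm{x}$ on $\cX_k$ with $\alpha>0$, and $\norm{Sw}\le\beta\norm{w}$ on $\cW_k$, then $\zeta_k^2\le1+\beta^2/\alpha^2$.
\item[(c)] If $S$ is an $\eps$-embedding for $\cW_k$, then $\zeta_k\le(1-\eps^2)^{-1/2}$.
\end{enumerate}
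\end{lemma}

\begin{proof}
For $x\in\cX_k$, put $r=\Pi Ax$ and $v=\Pi_SAx$. Both lie in $\cW_k$. Since $\Pi_S$ annihilates $\cX_k$ and $r\perp\cX_k$,
\begin{equation}\label{eq:pyth}
v=r-P_Sr,\qquad\norm{v}^2=\norm{r}^2+\norm{P_Sr}^2 .
\end{equation}
This gives (a). The vector $SP_Sr$ is the orthogonal projection of $Sr$ onto $S\cX_k$. Hence $\alpha\norm{P_Sr}\le\norm{Sr}\le\beta\norm{r}$, which gives (b).

For (c), let $G$ be the compression of $S\T S$ to $\cW_k$. Expanding $\norm{Gv-v}^2\le\eps^2\norm{v}^2$ yields
\begin{equation*}
2v\T Gv\ge\norm{Gv}^2+(1-\eps^2)\norm{v}^2\ge2\sqrt{1-\eps^2}\,\norm{v}\norm{Gv}.
\end{equation*}
As $Sv\perp S\cX_k$ and $v-r\in\cX_k$, we also have $v\T Gv=r\T Gv\le\norm{r}\norm{Gv}$. Since $G$ is invertible, $\sqrt{1-\eps^2}\norm{v}\le\norm{r}$.
\end{proof}

Part (b) applies to sketches that are too small to embed $\cW_k$.

\begin{corollary}[Small Gaussian sketches]\label{cor:gauss}
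Let $S\in\R^{s\times m}$, $s\le m$, be a standard Gaussian matrix independent of $X_0$. Let $0<\eta<1$ and $t=\sqrt{2\log(3m^3/\eta)}$, and suppose $\sqrt s>\sqrt n+t+1$. With probability at least $1-\eta$,
\begin{equation*}
\sup_{k\ge0}\zeta_k^2\le1+\Bigl(\frac{\sqrt s+\sqrt{2n}+t+1}{\sqrt s-\sqrt n-t-1}\Bigr)^2 .
\end{equation*}
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:length} to $\cX_0$ and to $\cW_0$ with $r=1/(3\sqrt m)$. Use~\eqref{eq:gauss} for the smallest singular value on the first set, for the largest on the second set, and to obtain $\norm{S}\le3\sqrt m$. There are at most $3+3\pi m^{5/2}/4\le3m^3$ exceptional events. Outside them $\norm{S}r\le1$, and~\eqref{eq:weyl} and Lemma~\ref{lem:zeta}(b) give the claim.
\end{proof}

\subsection{Global Equivalence of Classical and Sketched Eigensolvers}\label{sub:equiv}

If $S$ is injective on every $\cX_k$, then sSI is well defined and has these search subspaces. For sTraceMIN we recall the argument of~\cite[Lemma 5]{LL}. With $Y=X_S-\Delta$, the equations~\eqref{eq:corr} read $\Pi_SAY=0$ and $P_SY=X_S$. The first says that $Y=A^{-1}X_SN$ for some square $N$. The second then says that $(SX_S)\T SA^{-1}X_SN=I$. Thus, for $\tau<\infty$, the step from $\cX_k$ has a unique solution and leads to $\cX_{k+1}$ provided that
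\begin{equation}\label{eq:regular}
\det\bigl((SU_k)\T SU_{k+1}\bigr)\ne0 .
\end{equation}
This condition also makes $S$ injective on $\cX_k$ and $\cX_{k+1}$.

\begin{theorem}[Global equivalence]\label{thm:equiv}
In each of the following cases, sSI and sTraceMIN are well defined at every iteration and have the search subspaces $\cX_k$.
\begin{enumerate}
\item[(a)] The matrix $SV_1$ has full column rank, and $X_0$ lies outside a Lebesgue null set depending on $A$ and $S$. In this case also $\tau<\infty$ and $\sup_k\zeta_k<\infty$.
\item[(b)] We have $\tau<\infty$, and $S$ lies outside a Lebesgue null set depending on $A$ and $X_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Each entry of $F_k$ is the corresponding entry of $F_0$ times the $k$th power of a number in $(0,1]$. So $U_k$ converges to a matrix $U_\infty$ that depends affinely on $F_0$. The determinants~\eqref{eq:regular} and $\det((SU_\infty)\T SU_\infty)$ form a countable family of polynomials in $F_0$. At $F_0=0$ they all equal $\det((SV_1)\T SV_1)\ne0$. Hence they are all nonzero for almost every $F_0$.

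For fixed nonsingular $V_1\T X_0$, the map $V_2\T X_0\mapsto F_0$ is linear and invertible. By Fubini's theorem, the determinants are all nonzero for almost every $X_0$. For such $X_0$, the projectors $U_k(SU_k)^\dagger S$ converge, because $SU_\infty$ has full column rank. Lemma~\ref{lem:zeta}(a) then bounds $\zeta_k$.

(b) The determinant~\eqref{eq:regular} is a polynomial in $S$. If $S$ consists of $X\T$ and $s-n$ zero rows, its value is $\det(U_k\T U_{k+1})=\det(U_k\T A^{-1}U_k\Lambda_1)\ne0$. So it vanishes only on a null set, and we take the union over $k$.
\end{proof}

\subsection{Global Closeness of the sRR and Target Subspaces}\label{sub:close}

In~\cite{LL}, sRR is viewed as an exact method for a perturbation of $A$. That approach needs the residual of the entire search subspace to be small compared with $\delta$. We instead compare the residual of each vector $x$ with $(A-\lambda_pI)_+x$. A direction may then have a large residual if it lies correspondingly high in the spectrum.

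For $0<\rho<1$, consider
\begin{equation*}
\psi(u)=\frac{1/u-u}{1/u+u-2\rho}=\frac{K-1}{K+1},\qquad K=\frac{1/u-\rho}{u-\rho}.
\end{equation*}
This function decreases strictly from $1$ to $0$ on $(\rho,1)$. For $0<\chi<1$, the solution of $\psi(q)=\chi$ in that interval is
\begin{equation}\label{eq:q}
q(\rho,\chi)=\frac{\chi\rho+\sqrt{1-\chi^2+\chi^2\rho^2}}{1+\chi}.
\end{equation}
We will repeatedly use the inequality
\begin{equation}\label{eq:elem}
u^k(1-u)\le u^{k-1}(1-u)\le1/k,\qquad0\le u\le1,\quad k\ge1 .
\end{equation}

\begin{lemma}[Relative residual bound]\label{lem:resid}
Let $\tau<\infty$, $k\ge1$, $0<\chi<1$ and $q=q(\rho,\chi)$. Every $x$ in the complex span of $\cX_k$ satisfies
\begin{equation*}
\norm{\Pi Ax}\le\chi\norm{(A-\lambda_pI)_+x}+\frac{4\lambda_{n+1}}{k}\,\tau q^k\norm{x}.
\end{equation*}
\end{lemma}

\begin{proof}
Put $a=q\lambda_{n+1}$ and $b=\lambda_{n+1}/q$, so that $\lambda_p<a<\lambda_{n+1}<b$. The equation $\psi(q)=\chi$ allows us to define
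\begin{equation}\label{eq:center}
c=a+\chi(a-\lambda_p)=b-\chi(b-\lambda_p).
\end{equation}
Split $\lambda-c=f_0(\lambda)+f_-(\lambda)+f_+(\lambda)$, where
\begin{equation*}
f_0(\lambda)=\begin{cases}-\chi(\lambda-\lambda_p)_+,&\lambda\le a,\\ \lambda-c,&a\le\lambda\le b,\\ \chi(\lambda-\lambda_p),&\lambda\ge b,\end{cases}
\qquad f_+(\lambda)=(1-\chi)(\lambda-b)_+ .
\end{equation*}
By~\eqref{eq:center}, $f_0$ is continuous and $f_-$ vanishes for $\lambda\ge a$. Below $a$, the function $f_-$ has Lipschitz constant $1+\chi$, so $|f_-(\lambda)|\le(1+\chi)(a-\lambda)_+$. Moreover, $|f_0(\lambda)|\le\chi(\lambda-\lambda_p)_+$. On $[a,b]$ this follows from convexity of $|\lambda-c|$ and equality at the endpoints.

Since $\Pi x=0$, we obtain
\begin{equation*}
\norm{\Pi Ax}\le\chi\norm{(A-\lambda_pI)_+x}+\norm{\Pi f_-(A)}\norm{x}+\norm{f_+(A)x}.
\end{equation*}
We have $f_-(A)=V_1f_-(\Lambda_1)V_1\T$, and $\Pi V_1=-\Pi V_2F_k$ by~\eqref{eq:graph}. Using~\eqref{eq:elem} with $u=\lambda/a$,
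\begin{equation*}
\norm{\Pi f_-(A)}\le\norm{F_kf_-(\Lambda_1)}\le\frac{(1+\chi)\tau}{\lambda_{n+1}^k}\max_{0\le\lambda\le a}\lambda^k(a-\lambda)\le\frac{(1+\chi)a}{k}\,\tau q^k .
\end{equation*}
Similarly, $f_+(A)x=V_2f_+(\Lambda_2)F_kV_1\T x$. Using~\eqref{eq:elem} with $u=b/\lambda$,
\begin{equation*}
\norm{f_+(\Lambda_2)F_k}\le(1-\chi)\tau\lambda_{n+1}^k\sup_{\lambda\ge b}\frac{\lambda-b}{\lambda^k}\le\frac{(1-\chi)b}{k}\,\tau q^k .
\end{equation*}
Finally, \eqref{eq:center} gives $(1-\chi)b\le(1+\chi)a\le2\lambda_{n+1}$.
\end{proof}

We now choose $\chi$ small enough to absorb the inflation factor. Given $\zeta\ge1$ and a free parameter $\xi\in(0,1)$, set
\begin{equation}\label{eq:param}
\chi=\frac{1-\xi}{\zeta},\qquad q=q(\rho,\chi),\qquad\Gamma_k=\frac{\lambda_{n+1}-\lambda_p+2\lambda_p/k}{\delta}.
\end{equation}
The transient is over once $k\ge1$ satisfies
\begin{equation}\label{eq:onset}
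\tau q^k\le\frac{\xi^2k\delta}{32\,\zeta\lambda_{n+1}} .
\end{equation}
Since $q<1$, for every finite $\tau$ this holds from some $k$ onward.

\begin{lemma}[Separation of the sketched Ritz values]\label{lem:sep}
Suppose that $S$ is injective on $\cX_k$, that $\zeta_k\le\zeta$, and that~\eqref{eq:onset} holds. Put $h=\xi\delta/2$ and $\mu=\lambda_p+h$. Then
\begin{equation}\label{eq:resolvent}
\sigma_{\min}\bigl(B-(\mu+\mathrm it)I\bigr)\ge\frac\xi4\sqrt{h^2+t^2},\qquad t\in\R,
\end{equation}
and exactly $p$ eigenvalues of $B$, counted with multiplicity, have real part less than $\mu$.
\end{lemma}

\begin{proof}
Let $z=\mu+\mathrm it$, let $y\in\mathbb C^n$ be a unit vector, and put $x=Xy$. Every eigenvalue of $A$ is at distance at least $h$ from $\mu$, so $\norm{(A-zI)x}\ge\sqrt{h^2+t^2}$. For $j>p$ we have $|\lambda_j-z|\ge(1-\xi/2)(\lambda_j-\lambda_p)$. Since $1-\xi\le(1-\xi/2)^2$, this gives
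\begin{equation*}
(1-\xi)\norm{(A-\lambda_pI)_+x}\le(1-\xi/2)\norm{(A-zI)x}.
\end{equation*}
Now $(AX-XB)y=\Pi_SAx$. By~\eqref{eq:zeta}, Lemma~\ref{lem:resid} and~\eqref{eq:onset},
\begin{equation*}
\norm{(AX-XB)y}\le\zeta\norm{\Pi Ax}\le(1-\xi/2)\norm{(A-zI)x}+\xi h/4 .
\end{equation*}
As $X(B-zI)y=(A-zI)x-(AX-XB)y$, we conclude that
\begin{equation*}
\norm{(B-zI)y}\ge\frac\xi2\norm{(A-zI)x}-\frac{\xi h}4\ge\frac\xi4\sqrt{h^2+t^2}.
\end{equation*}

We count the eigenvalues by two deformations. The only property of $B$ used above is $\norm{(AX-XB)y}\le\zeta\norm{\Pi AXy}$. It is shared by $X\T AX$, and hence by every matrix on the segment from $B$ to $X\T AX$. No eigenvalue meets the line $\operatorname{Re}z=\mu$ along this segment.

Next replace $F_0$ by $uF_0$ and let $u$ decrease from $1$ to $0$, with the continuous choice $X=U_k(U_k\T U_k)^{-1/2}$. Condition~\eqref{eq:onset} persists, so no eigenvalue of $X\T AX$ meets the line. At $u=0$ this matrix is $\Lambda_1$, which has exactly $p$ eigenvalues below $\mu$.
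\end{proof}

The error bound now follows from a Sylvester equation, as in~\cite{Ste01} and~\cite[Lemma 3]{FGLL}. We solve it by the classical resolvent integral; see~\cite{BR}.

\begin{theorem}[Global gap between the target and sRR subspaces]\label{thm:gap}
Under the hypotheses of Lemma~\ref{lem:sep}, the first $p$ Schur vectors do not split a $2\times2$ block, and
\begin{equation}\label{eq:gap}
\err_k\le\frac{5\zeta}{\xi^2}\,\Gamma_k\,\tau\rho^k .
\end{equation}
\end{theorem}

\begin{proof}
Conjugate eigenvalues lie on the same side of the line $\operatorname{Re}z=\mu$. By Lemma~\ref{lem:sep}, no block is split, and $\cZ_k=\Span\{XZ_1\}$, where $Z_1$ is an orthonormal basis of the spectral subspace of $B$ for $\operatorname{Re}z<\mu$.

Let $\widehat U$ and $\widehat F$ be the first $p$ columns of $U_k$ and $F_k$, and let $\widehat\Lambda=\diag(\lambda_1,\dots,\lambda_p)$. Then $\widehat U\T\widehat U=I+\widehat F\T\widehat F$, and
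\begin{equation}\label{eq:best}
\dist(\Span\{\widehat U\},\cV_p)\le\norm{\widehat F}\le\tau\rho^k .
\end{equation}
If $p=n$, this proves the theorem. So assume $p<n$.

We first bound the residual
\begin{equation*}
D=A\widehat U-\widehat U\widehat\Lambda=V_2\bigl((\Lambda_2-\lambda_pI)\widehat F+\widehat F(\lambda_pI-\widehat\Lambda)\bigr).
\end{equation*}
For $\lambda\ge\lambda_{n+1}$ and $u=\lambda_{n+1}/\lambda$, inequality~\eqref{eq:elem} gives
\begin{equation*}
(\lambda-\lambda_p)u^k=(\lambda_{n+1}-\lambda_p)u^{k-1}+\lambda_pu^{k-1}(1-u)\le\lambda_{n+1}-\lambda_p+\lambda_p/k .
\end{equation*}
For $0<\lambda\le\lambda_p$, it gives $(\lambda/\lambda_p)^k(\lambda_p-\lambda)\le\lambda_p/k$. Hence $\norm{D}\le\delta\Gamma_k\tau\rho^k$ by~\eqref{eq:graph}.

Any $w$ in the range of $D$ has the form $Ax-x'$ with $x,x'\in\cX_k$. Thus $\Pi w=\Pi Ax$, and~\eqref{eq:zeta} and~\eqref{eq:pyth} give $\norm{P_S\Pi w}\le\sqrt{\zeta^2-1}\norm{\Pi w}$. By the Cauchy--Schwarz inequality,
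\begin{equation*}
\norm{P_Sw}\le\norm{(I-\Pi)w}+\sqrt{\zeta^2-1}\,\norm{\Pi w}\le\zeta\norm{w}.
\end{equation*}
Write $\widehat U=XY$ and $N=BY-Y\widehat\Lambda$. Then $XN=P_SD$, so $\norm{N}\le\zeta\delta\Gamma_k\tau\rho^k$.

Complete $Z_1$ to an orthogonal matrix $[Z_1,Z_2]$. In this basis $B$ is block upper triangular, and its trailing block $B_2=Z_2\T BZ_2$ has its spectrum in $\operatorname{Re}z>\mu$. The matrix $W=Z_2\T Y$ satisfies $B_2W-W\widehat\Lambda=Z_2\T N$. For $z=\mu+\mathrm it$, this implies
\begin{equation*}
W(\widehat\Lambda-zI)^{-1}-(B_2-zI)^{-1}W=(B_2-zI)^{-1}Z_2\T N(\widehat\Lambda-zI)^{-1}.
\end{equation*}
Integrate over $t\in\R$ in the principal value sense. The two resolvents on the left integrate to $-\pi I$ and $\pi I$, so the left side gives $-2\pi W$. On the right, $(B_2-zI)^{-1}$ is a diagonal block of $(B-zI)^{-1}$ and is controlled by~\eqref{eq:resolvent}. Also $\norm{(\widehat\Lambda-zI)^{-1}}\le(h^2+t^2)^{-1/2}$. Therefore
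\begin{equation*}
\norm{W}\le\frac{\norm{N}}{2\pi}\cdot\frac4\xi\int_\R\frac{dt}{h^2+t^2}=\frac{4\norm{N}}{\xi^2\delta}\le\frac{4\zeta}{\xi^2}\Gamma_k\tau\rho^k .
\end{equation*}
Since $Y\T Y=\widehat U\T\widehat U\succeq I$, we have $\dist(\cZ_k,\Span\{\widehat U\})=\norm{W(Y\T Y)^{-1/2}}\le\norm{W}$. Adding~\eqref{eq:best} and using $\Gamma_k\ge1$ proves~\eqref{eq:gap}.
\end{proof}

\subsection{Global Convergence and Termination}\label{sub:main}

\begin{theorem}[Global convergence of sSI and sTraceMIN]\label{thm:main}
Let $A$ be SPD with $\lambda_p<\lambda_{p+1}$.
\begin{enumerate}
\item[(a)] Let $S$ be any matrix for which $SV_1$ has full column rank. For almost every $X_0$, both methods are well defined at every iteration, and $\err_k=\bigO(\rho^k)$.
\item[(b)] Let $X_0$ be any initial guess with $\tau<\infty$, and let $S$ be as in Theorem~\ref{thm:embed}. Fix $\xi\in(0,1)$ and use~\eqref{eq:param} with $\zeta=(1-\eps^2)^{-1/2}$. With probability at least $1-\eta$, sSI is well defined at every iteration, and
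\begin{align}
\err_k&\le\frac{5\,\Gamma_k}{\xi^2\sqrt{1-\eps^2}}\;\tau\rho^k&&\text{for all $k\ge1$ satisfying~\eqref{eq:onset},}\label{eq:main}\\
\err_k&\le\frac{32\,\lambda_{n+1}}{\xi^2\sqrt{1-\eps^2}\,\delta}\;\tau q^k&&\text{for all $k\ge1$.}\label{eq:uniform}
\end{align}
The same holds for sTraceMIN if $S$ or $X_0$ is drawn from a distribution with a density.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), combine Theorem~\ref{thm:equiv}(a) with Theorem~\ref{thm:gap}, taking $\zeta=\sup_k\zeta_k$ and $\xi=1/2$.

For (b), work on the event of Theorem~\ref{thm:embed}. There $S$ is injective on $\cV_n$ and on every $\cX_k$, so sSI is well defined. Under either density assumption, Theorem~\ref{thm:equiv} shows that sTraceMIN almost surely has the same search subspaces. Lemma~\ref{lem:zeta}(c) gives $\zeta_k\le\zeta$, and Theorem~\ref{thm:gap} gives~\eqref{eq:main}.

If~\eqref{eq:onset} holds, then~\eqref{eq:uniform} follows from~\eqref{eq:main}, since $\Gamma_k\le2\lambda_{n+1}/\delta$ and $\rho<q$. If~\eqref{eq:onset} fails, the right side of~\eqref{eq:uniform} exceeds $1$.
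\end{proof}

The assumption on $S$ in (a) is weaker than that of~\cite{LL}. The improved rate also holds for \emph{every} initial guess admitted by~\cite[Theorems 4 and 7]{LL}. Indeed, $\norm{F_k}\le\norm{F_0}$, so~\eqref{eq:weyl} gives $\sigma_{\min}(SX)\ge\sqrt{1-\eps}-\norm{S}\gamma_0>0$ for all $k$. Then $\zeta_k$ is bounded by Lemma~\ref{lem:zeta}(a), and Theorem~\ref{thm:gap} applies.

By Corollary~\ref{cor:gauss}, the explicit bound~\eqref{eq:gap} also covers Gaussian sketches with $s=\nu n$ rows for any fixed $\nu>1$. Here $\zeta$ depends only on $\nu$ once $n/\log(m/\eta)$ is large enough.

Condition~\eqref{eq:onset} holds for all $k\ge1$ with
\begin{equation*}
k\ge\frac{\log\bigl(32\zeta\lambda_{n+1}\tau/(\xi^2\delta)\bigr)}{\log(1/q)} ,
\end{equation*}
so the transient does not depend on the requested accuracy. By~\eqref{eq:q}, $\log(1/q)/\log(1/\rho)\to\chi$ as $\rho\to1$. For slowly converging problems, the exponent in the uniform bound~\eqref{eq:uniform} is thus about $(1-\xi)\sqrt{1-\eps^2}$ times the classical one.

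For the stopping test, the gap $\delta$ is not needed either.

\begin{corollary}[Reliable termination]\label{cor:stop}
Assume only $\lambda_p<\lambda_{n+1}$, and let $X_0$, $S$, $\xi$, $\zeta$ and $q$ be as in Theorem~\ref{thm:main}(b), including the density assumption for sTraceMIN. With probability at least $1-\eta$, the following hold. For every $k$,
\begin{equation*}
\res_k\le\sqrt{\frac{1+\eps}{1-\eps}}\;\res_{S,k}.
\end{equation*}
For every $k\ge1/(1-\rho)$ with $\tau q^k\le\xi^2\rho/(87\zeta n)$,
\begin{equation*}
\res_{S,k}\le\frac{41\,n}{\xi^2(1-\eps)}\,k(1-\rho)\,\tau\rho^{k-1}.
\end{equation*}
\end{corollary}

\begin{proof}
Sections~\ref{sub:embed} and~\ref{sub:equiv} do not use $\delta>0$, so we work on the same event as before. The columns of $X_{\rm u}$ and of $AX_{\rm u}-X_{\rm u}T_{\rm u}=\Pi_SAX_{\rm u}$ lie in $\cW_k$. This gives the first claim.

Since $\lambda_{n+1}-\lambda_p\ge\lambda_p/k$, there is a least index $j\in\{p,\dots,n\}$ with $\lambda_{j+1}-\lambda_j\ge\lambda_p/(nk)$. It satisfies $\lambda_j\le(1+1/k)\lambda_p$. Let primes denote the quantities defined with $j$ in place of $p$. Then $\rho'\le(1+1/k)\rho$, and~\eqref{eq:q} gives $q'\le(1+1/k)q$. Hence
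\begin{equation*}
(\rho')^k\le e\rho^k,\qquad(q')^k\le eq^k,\qquad\frac{k\delta'}{\lambda_{n+1}}\ge\frac\rho n,\qquad\Gamma_k'\le\frac{3nk(1-\rho)}\rho .
\end{equation*}
As $32e<87$, condition~\eqref{eq:onset} holds for the index $j$. By Theorem~\ref{thm:gap}, the span $\cZ'$ of the first $j$ Schur vectors splits no block, so it contains $\cZ_k$. As $15e<41$, the same theorem gives
\begin{equation*}
d':=\dist(\cZ',\cV_j)\le41\zeta\xi^{-2}nk(1-\rho)\tau\rho^{k-1}.
\end{equation*}

Let $P'$ be the orthogonal projector onto $\cZ'$, and put $A_0=A-\frac12\norm{A}I$. Writing $A_0=E_jA_0+A_0(I-E_j)$ shows that $\norm{(I-P')AP'}\le2\norm{A_0}d'\le\norm{A}d'$. Each column $x$ of $X_{\rm u}$ lies in $\cZ'\subseteq\cX_k$, and $S\Pi_SAx$ is the component of $S\Pi Ax$ orthogonal to $S\cX_k$. Therefore
\begin{equation*}
\norm{S\Pi_SAx}\le\sqrt{1+\eps}\,\norm{\Pi Ax}\le\sqrt{1+\eps}\,\norm{A}d'\norm{x}\le\sqrt{\frac{1+\eps}{1-\eps}}\,\norm{A}d'\norm{Sx}.
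\end{equation*}
Insert this in~\eqref{eq:res} and use $\zeta\sqrt{(1+\eps)/(1-\eps)}=1/(1-\eps)$.
\end{proof}

\section{Sharpness of the Bounds}\label{sec:sharp}

The first two results concern the worst case among $\eps$-embeddings, rather than a particular random sketch. Their sketches are square. Appending larger eigenvalues to $A$ and zero columns to $S$ turns them into examples with $s\ll m$. We write $e_i$ for the coordinate vectors.

\subsection{The Rate and the Gap Factor}

\begin{proposition}[Asymptotic error]\label{prop:rate}
Let $p=1$, $n=2$ and $A=\diag(\lambda_1,\lambda_2,\lambda_3)$ with $0<\lambda_1<\lambda_2\le\lambda_3$. Put $\Gamma=\lim_k\Gamma_k=(\lambda_3-\lambda_1)/(\lambda_2-\lambda_1)$. For every $\tau>0$ and $\eps\in(0,1)$, there are an initial guess with this value of $\tau$ and an $\eps$-embedding of $\R^3$ for which sSI has
\begin{equation*}
\err_k=(1+o(1))\sqrt{1+\eps^2\Gamma^2}\;\tau\rho^k .
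\end{equation*}
\end{proposition}

\begin{proof}
Take $X_0=[e_1+\tau e_3,e_2]$ and $S\T S=I+\eps(e_2e_3\T+e_3e_2\T)$. With $\phi=\tau\rho^k$ and $u=e_1+\phi e_3$, we have $\cX_k=\Span\{u,e_2\}$. Write $P_Se_3=c_1u+c_2e_2$. Then $(c_1,c_2)\to(0,\eps)$ as $\phi\to0$, and
\begin{equation*}
P_SAu=\lambda_1u+\phi(\lambda_3-\lambda_1)(c_1u+c_2e_2),\qquad P_SAe_2=\lambda_2e_2 .
\end{equation*}
The smaller sketched Ritz value is $\lambda_1+o(\phi)$. Its eigenvector is $e_1+\phi e_3-(1+o(1))\eps\Gamma\phi\,e_2$.
\end{proof}

Thus~\eqref{eq:main} is attained up to a factor that depends only on $\eps$ and $\xi$.

\subsection{The Transient}

As $\xi\to0$, the number $q$ in Theorem~\ref{thm:main}(b) decreases to
\begin{equation*}
q_*=q\bigl(\rho,\sqrt{1-\eps^2}\bigr)>\rho .
\end{equation*}
The next result shows that no smaller base can be used in~\eqref{eq:onset} or~\eqref{eq:uniform}, even with constants that depend on $A$ and $S$.

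\begin{proposition}[Persistence of spurious Ritz values]\label{prop:onset}
Let $\rho,\eps\in(0,1)$ and $a\in(\rho,q_*)$. Take $p=1$, $n=3$ and $A=\diag(\rho,a,1,1,1/a)$. There are an $\eps$-embedding $S$ of $\R^5$ and a constant $C$ with the following property. For every $k$, some initial guess with $\tau\le Ca^{-k}$ makes sSI produce $\err_k=1$, although $\cV_p\subseteq\cX_k$.
\end{proposition}

\begin{proof}
Put $c=\sqrt{1-\eps^2}$, $\alpha=a-\rho$, $\beta=1/a-\rho$ and $\psi=\psi(a)=(\beta-\alpha)/(\beta+\alpha)$. Since $a<q_*$, we have $\psi>c$, and hence $\sqrt{1-\psi^2}<\eps$. Define the orthonormal vectors
\begin{equation*}
x=\frac{\sqrt\beta\,e_2+\sqrt\alpha\,e_5}{\sqrt{\alpha+\beta}},\qquad w=\frac{-\sqrt\alpha\,e_2+\sqrt\beta\,e_5}{\sqrt{\alpha+\beta}} .
\end{equation*}
Within their plane, $x$ is a vector that $A-\rho I$ turns through the largest angle; compare~\cite{Gus}. Directly, $(A-\rho I)x=\sqrt{\alpha\beta}\,(\sqrt{1-\psi^2}\,x+\psi w)$.

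Let $S=G^{1/2}$, where
\begin{equation*}
G=I+\eps^2(ww\T-xx\T)-\eps c\,(xw\T+wx\T).
\end{equation*}
The nonzero eigenvalues of $G-I$ are $\pm\eps$, so $S$ is an $\eps$-embedding. Since $Gx=c(cx-\eps w)$,
\begin{equation*}
x\T G(A-\rho I)x=c\sqrt{\alpha\beta}\,\bigl(c\sqrt{1-\psi^2}-\eps\psi\bigr)<0 .
\end{equation*}
Thus $\theta=x\T GAx/x\T Gx<\rho$.

Consider $\mathcal Y_t=\Span\{e_1,\ e_4+te_2,\ x+te_3\}$. In this basis, the sRR matrix is block diagonal with blocks of orders $1$ and $2$, because $e_1$ is an eigenvector of both $A$ and $G$. At $t=0$ it equals $\diag(\rho,1,\theta)$. Fix $t>0$ so small that the second block still has a real eigenvalue below $\rho$ and another above $\rho$. On $\mathcal Y_t$, sRR then selects a vector orthogonal to $e_1$.

The subspace $\mathcal Y_t$ is also spanned by
\begin{equation*}
e_1,\qquad e_2+t^{-1}e_4,\qquad e_3-x_2t^{-2}e_4+x_5t^{-1}e_5 ,
\end{equation*}
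where $x_2$ and $x_5$ are the coordinates of $x$. Start from $\cX_0=A^k\mathcal Y_t$, so that $\cX_k=\mathcal Y_t$. By~\eqref{eq:graph}, the nonzero entries of $F_0$ are $t^{-1}a^{-k}$, $-x_2t^{-2}$ and $x_5t^{-1}a^{-k}$. Hence $\tau\le Ca^{-k}$.
\end{proof}

Given any $\tilde q<q_*$, choose $a>\tilde q$. Then $\tau\tilde q^{\,k}$ tends to zero exponentially while $\err_k=1$. Standard RR returns the exact eigenvector in these examples, so the delay is caused by the sketch.

\subsection{The Sketch Dimension}

We use two known lower bounds. They hold with absolute constants $c_1,C_1>0$ for all sufficiently small $\eps$. First, a distribution that embeds each $n$-dimensional subspace with probability greater than $2/3$ has $s\ge c_1\min\{m,n/\eps^2\}$~\cite[Theorem 6]{NN}. Second, if $S:\R^d\to\R^s$ is a fixed linear map with $d>2s$, then a uniformly random unit vector $w$ satisfies $|\norm{Sw}^2-1|>\eps$ with probability at least $e^{-C_1(s\eps^2+1)}$~\cite[Theorem 9]{KMN}. We amplify the second bound as in~\cite[Theorem 4]{NN}.

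\begin{proposition}[Optimality of the embedding dimension]\label{prop:size}
There are absolute constants $c,\eps_0>0$ such that the following holds for $\eps\le\eps_0$ and $\eta\le1/4$. Suppose that, for every SPD matrix $A$ and every $X_0$, a random $S\in\R^{s\times m}$ is an $\eps$-embedding for all $\cX_k$ with probability at least $1-\eta$. Then
\begin{equation*}
s\ge c\min\bigl\{m,\ \eps^{-2}(n+\log(m/\eta))\bigr\}.
\end{equation*}
\end{proposition}

\begin{proof}
We may assume $s<\min\{c_1,1/4\}\,m$. The case $k=0$ and the first bound give $s\eps^2\ge c_1n$.

Let $w_1,\dots,w_m$ be any orthonormal basis. For an integer $M\ge2$, define $Aw_i=M^{-2i}w_i$, and let $\cX_0$ contain $x=\sum_iM^{-i^2}w_i$. For $1\le k\le m$,
\begin{equation*}
M^{-k^2}A^{-k}x=\sum_iM^{-(i-k)^2}w_i\longrightarrow w_k\qquad(M\to\infty).
\end{equation*}
By Fatou's lemma, with probability at least $1-\eta$ the embedding event occurs for infinitely many $M$. In that case $|\norm{Sw_k}^2-1|\le\eps$ for all $k\le m$.

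Now draw the basis from Haar measure, independently of $S$. For $k\le\lceil m/2\rceil$, given $S$ and the earlier vectors, $w_k$ is uniform on the unit sphere of a subspace of dimension at least $m/2>2s$. The second bound gives
\begin{equation*}
1-\eta\le\bigl(1-e^{-C_1(s\eps^2+1)}\bigr)^{m/2}.
\end{equation*}
Taking logarithms and using $-\log(1-\eta)\le2\eta$, we obtain $C_1(s\eps^2+1)\ge\log(m/(4\eta))$. Together with $s\eps^2\ge c_1n\ge c_1$, this proves the claim.
\end{proof}

\section{Conclusions}\label{sec:concl}

With a fixed sketch, sSI and sTraceMIN converge globally at the rate $\lambda_p/\lambda_{n+1}$ of classical subspace iteration. For these methods, the embedding at every iteration and the separation of the sketched Ritz values can both be proved. Spurious Ritz values can delay the onset of this rate, and the worst-case delay is governed by $q_*$.

Like the local theory of~\cite{LL}, our analysis assumes exact solves and no locking. With a few GMRES steps per correction, or in Jacobi--Davidson methods, the search subspaces depend on $S$, and Theorem~\ref{thm:embed} does not apply. We leave these cases open.

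\end{document}
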